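# The Patient Limit of Stackelberg Values in Discounted-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the adversarial and cooperative Stackelberg values of two-player discounted-sum games on bi-weighted graphs, with pure strategies and a common discount factor $\lambda$ that tends to $1$. On every finite arena with integer weights, we prove that each value has the form $L/(1-\lambda)+O(1)$, where $L$ is a rational number of polynomial size. The limit $L$ can differ from the mean-payoff Stackelberg value, and it can depend on edges that lie on no cycle. We compute $L$ exactly, in polynomial time, from the solution of a single zero-sum discounted game, so its threshold problem is in $\mathsf{NP}\cap\mathsf{coNP}$. With the same resources, we approximate both values for any rational $\lambda$ up to an additive error that does not depend on $\lambda$.

## 1 Introduction

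In a Stackelberg game on a graph, the leader (Player 0) publishes a strategy and the follower (Player 1) answers with a best response. The *adversarial* value $\mathsf{ASV}$ breaks the follower's ties against the leader, and the *cooperative* value $\mathsf{CSV}$ breaks them in her favour. Filiot, Gentilini and Raskin [8] studied these values for two payoff functions, with very different outcomes. For the mean-payoff, $\mathsf{ASV}$ is computable. For the discounted sum, the gap problems are $\mathsf{NP}$-hard, and deciding $\mathsf{CSV}\ge c$ is at least as hard as the target discounted-sum problem [6], which is still open [4].

In zero-sum games the two payoff functions are tied together by a limit: $1-\lambda$ times the discounted value tends to the mean-payoff value [16]. We ask what remains of this link when one player commits. *Do the normalised Stackelberg values converge as the players become patient, and can the limit be computed?*

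The classical arguments do not apply. They use stationary optimal strategies to show that the value is a semi-algebraic function of $\lambda$ [5]. A leader may need infinite memory [9], and her value can jump infinitely often near $\lambda=1$. Moreover, the follower compares payoffs exactly, so terms that vanish in the limit can still determine his response.

**Main contributions.** Our results concern finite deterministic arenas, pure strategies, one follower and a common discount factor. They need no connectivity or genericity assumption.

First, both normalised values converge, at rate $O(1-\lambda)$, to rational numbers of polynomial size. These limits are computable in polynomial time after solving one zero-sum discounted game (Theorem 4). Their threshold problems are therefore in $\mathsf{NP}\cap\mathsf{coNP}$, and they are at least as hard as mean-payoff games (Corollary 6). The adversarial limit is never below the mean-payoff $\mathsf{ASV}$, and it can be strictly above it (Proposition 7).

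Second, we obtain an algorithm for every rational $\lambda$. With $n$ vertices and leader weights bounded by $W$, the values range up to $W/(1-\lambda)$. We approximate them within $O(n^7W)$, again in polynomial time after one zero-sum game (Theorem 5). The exact threshold problem for a fixed $\lambda$ remains open.

**Closely related work.** The papers [8, 9] treat one discount factor at a time, and [2] studies perturbations of the mean-payoff value. We use the characterisation of best responses from [9] and a finite-memory theorem from [2].

For nonzero-sum stochastic games, Sorin [14] showed that limits of discounted equilibrium payoffs can differ from the undiscounted ones. Renault and Ziliotto [13] proved that stationary equilibrium payoffs converge, while the full set of equilibrium payoffs need not. Folk theorems such as [7, 10] assume that the long-run possibilities do not depend on the initial state. Zhang, Cheng and Conitzer [15] compute optimal commitments in finite-horizon games with correlation, where the feasible payoffs form convex sets. With pure strategies they do not. We know of no earlier convergence theorem or limit algorithm for the values of [8].

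Several of our tools have precedents. Promised payoffs as state variables are classical [1], and our marks resemble the pivotal points of [15]. Our witnesses are fractional relatives of linear path schemes [11]. The reduction to two cycles by planar convexity is also used in [8].

**Structure of the paper.** Sect. 2 fixes notation. Sect. 3 states the results and compares the limit with the mean-payoff value. Sect. 4 bounds the discounted value by finitely many witnesses. Sect. 5 gives the algorithm and proves the two theorems.

## 2 Preliminaries and notations

**Arenas and plays.** An arena $\mathcal A=(V,E,\langle V_0,V_1\rangle,w_0,w_1)$ is a finite directed graph without dead ends, in which Player $i$ moves at the vertices of $V_i$. The edge weights $w_0,w_1$ are integers written in binary. Let $n=|V|$, and let $W\ge1$ bound $|w_0|$. Plays are infinite paths and *walks* are finite paths. The length $|p|$ of a walk is its number of edges. Closed walks have positive length.

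**Stackelberg values.** Fix $\lambda\in(0,1)$ and put $\delta=1-\lambda$. Player $i$ receives $\mathsf{DS}_i(\pi)=\sum_{t\ge0}\lambda^tw_i(\pi_t,\pi_{t+1})$. We mostly use the normalised pair
$$z(\pi)=(x(\pi),y(\pi))=\delta\cdot(\mathsf{DS}_0(\pi),\mathsf{DS}_1(\pi)).$$
We also write $x(z),y(z)$ for the coordinates of a point $z$, and we order points coordinatewise.

Strategies are pure and may depend on the whole history. The outcomes of a strategy $\sigma_0$ from $v$ form a compact set, so Player 1 has best responses. We set
$$\mathsf{ASV}_\lambda(v)=\sup_{\sigma_0}\ \min_{\sigma_1\in\mathsf{BR}_1(\sigma_0)}\mathsf{DS}_0(\mathsf{Out}_v(\sigma_0,\sigma_1)),$$
and we define $\mathsf{CSV}_\lambda(v)$ with $\max$ in place of $\min$.

**Walks as affine maps.** A walk $p$ defines the affine map $F_p$ with $z(p\rho)=F_p(z(\rho))$ and linear part $\lambda^{|p|}$. Its action on the second coordinate is denoted $f_p$. For a closed walk $c$, let $z_c=(x_c,y_c)=z(c^\omega)$. Then
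$$F_c(z)=(1-\lambda^{|c|})z_c+\lambda^{|c|}z .$$

**Stable plays.** Let $m(v)$ be the value of the zero-sum game in which Player 1 maximises $y$ and Player 0 minimises it. Both players have optimal memoryless strategies, and $m$ is the unique solution of
$$m(v)=\min_{(v,u)\in E}f_{vu}(m(u))\quad(v\in V_0),\qquad m(v)=\max_{(v,u)\in E}f_{vu}(m(u))\quad(v\in V_1)\tag{1}$$
(see [16]). A play $\pi$ is *stable* if $y(\pi_{\ge t})\ge m(\pi_t)$ for all $t$.

Let $M(v)\ge m(v)$ be the largest $y$ over all plays from $v$. One memoryless profile attains $M$ from every vertex. Its outcome $\rho_v$ from $v$ is therefore a stable lasso with a simple cycle.

**Lemma 1** (after [9]). *The number $\delta\,\mathsf{CSV}_\lambda(v)$ is the supremum of $x(\pi)$ over the stable plays from $v$. Lassos with a simple cycle give the same supremum.*

*Proof.* The outcome of a best response is stable, since Player 1 could otherwise gain by switching to his optimal zero-sum strategy. Conversely, Player 0 can follow a stable play and answer any deviation with her optimal zero-sum strategy. By (1), no deviation is profitable. Finally, replacing $\pi_{\ge t}$ by $\rho_{\pi_t}$ preserves stability and changes $x$ by at most $2W\lambda^t$. ∎

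**From the adversarial to the cooperative value.** We break ties by the usual perturbation. Let $\mathsf{CSV}^\varepsilon_\lambda$ be the cooperative value after $w_1$ is replaced by $w_1-\varepsilon w_0$.

**Lemma 2.** $\mathsf{ASV}_\lambda(v)=\lim_{\varepsilon\downarrow0}\mathsf{CSV}^\varepsilon_\lambda(v)$.

*Proof.* Fix $\sigma_0$ and consider the compact set of payoffs of its outcomes. In this set, let $(x^*,y^*)$ maximise $y$ and, subject to this, minimise $x$. Let $(x_\varepsilon,y_\varepsilon)$ maximise $y-\varepsilon x$.

From $y_\varepsilon-\varepsilon x_\varepsilon\ge y^*-\varepsilon x^*\ge y_\varepsilon-\varepsilon x^*$ we get $x_\varepsilon\le x^*$. Hence $\mathsf{CSV}^\varepsilon_\lambda\le\mathsf{ASV}_\lambda$. Every accumulation point of $(x_\varepsilon,y_\varepsilon)$ maximises $y$, so $x_\varepsilon\to x^*$. As $\sigma_0$ is arbitrary, the lemma follows. ∎

## 3 Stackelberg values for patient players

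**The limit is not determined by the cycles.** We begin with a game in which the follower may grant a loan.

**Example 3.** Let $0<a<b$ be integers. Player 1 owns $v_0$ and Player 0 owns $u$ and $t$.

| edge | $v_0\to t$ | $v_0\to u$ | $u\to u$ | $u\to t$ | $t\to t$ |
|---|---|---|---|---|---|
| $(w_0,w_1)$ | $(0,0)$ | $(0,-a)$ | $(1,0)$ | $(0,b)$ | $(0,0)$ |

If Player 0 commits to $k$ turns of the loop at $u$, then entering $u$ gives Player 1 the payoff $b\lambda^{k+1}-a$. For $\lambda>a/b$ we obtain
$$\mathsf{ASV}_\lambda(v_0)=\frac{\lambda-\lambda^{k+1}}{1-\lambda},\qquad\text{where }\lambda^{k+2}\le a/b<\lambda^{k+1}.$$
The normalised value tends to $1-a/b$, although $a$ and $b$ label edges that lie on no cycle. The value jumps whenever $\lambda$ crosses a root of $a/b$. The remainder $\mathsf{ASV}_\lambda(v_0)-(1-a/b)/(1-\lambda)$ has lower limit $-1-a/b$ and upper limit $-1$.

**Existence and computation of the limit.** To *solve* a zero-sum discounted game means to compute all its values, for weights and a discount factor given as binary rationals.

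**Theorem 4.** *Let $\mathcal A$ be an arena, $v$ a vertex and $\mathsf{VAL}\in\{\mathsf{ASV},\mathsf{CSV}\}$. There is a rational number $L_{\mathsf{VAL}}(v)$, of size polynomial in the size $\|\mathcal A\|$ of the arena, such that*
$$\Big|\mathsf{VAL}_\lambda(v)-\frac{L_{\mathsf{VAL}}(v)}{1-\lambda}\Big|\le2^{\mathrm{poly}(\|\mathcal A\|)}\qquad\text{for all }\lambda\in(0,1).$$
*This number can be computed exactly by a polynomial-time algorithm that has one zero-sum discounted game on the same graph solved for it.*

By Example 3, the bounded remainder need not converge.

**Theorem 5.** *Given $\mathcal A$, $v$ and a rational $\lambda$ in binary, each of $\mathsf{ASV}_\lambda(v)$ and $\mathsf{CSV}_\lambda(v)$ can be approximated within $O(n^7W)$ by a polynomial-time algorithm that has one zero-sum discounted game on the same graph solved for it.*

Both theorems are proved in Sect. 5. We have not optimised the exponent $7$.

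**Corollary 6.** *Deciding $L_{\mathsf{VAL}}(v)>c$ for rational $c$ is in $\mathsf{NP}\cap\mathsf{coNP}$. It is at least as hard as the threshold problem of zero-sum mean-payoff games.*

*Proof.* The solution of (1) is unique and has polynomial size, so it can be guessed and checked. If $w_1=-w_0$, then $\mathsf{VAL}_\lambda$ is the zero-sum discounted value, and $L_{\mathsf{VAL}}$ is the mean-payoff value [16]. ∎

Any faster algorithm for zero-sum discounted games carries over. This includes the quasi-polynomial one announced in [12] for a more general class.

Unless $\mathsf{NP}=\mathsf{coNP}$, the error in Theorem 5 cannot be lowered to $\mathrm{poly}(n)W^{1-\gamma}$ for any $\gamma>0$. Indeed, multiplying $w_0$ by an integer of polynomial size would then place the $\mathsf{NP}$-hard gap problems of [8] in $\mathsf{coNP}$.

**Comparison with the mean-payoff value.** Let $\mathsf{ASV}^{\mathsf{MP}}$ be the adversarial mean-payoff value of [8]. We use the following result of [2]: if $\mathsf{ASV}^{\mathsf{MP}}(v)>c$, then some finite-memory strategy of Player 0 gives her a mean-payoff above $c$ against every mean-payoff best response.

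**Proposition 7.** *We always have $\mathsf{ASV}^{\mathsf{MP}}(v)\le L_{\mathsf{ASV}}(v)\le L_{\mathsf{CSV}}(v)$. The first inequality can be strict.*

*Proof.* Let $c<\mathsf{ASV}^{\mathsf{MP}}(v)$, take such a strategy, and form its finite product with the arena. For each $\lambda$, some best response that is worst for Player 0 is memoryless in the product: keep the edges that are optimal for Player 1, then minimise $\mathsf{DS}_0$.

Along some sequence $\lambda\to1$, this response yields one fixed lasso $\rho$. The normalised payoffs of a lasso converge to its mean-payoffs. So $\rho$ maximises the mean-payoff of Player 1 among the lassos of the product, and hence among all its plays. Thus Player 0 has mean-payoff above $c$ on $\rho$, which gives $L_{\mathsf{ASV}}(v)>c$.

The second inequality is immediate. In Example 3 every play has mean-payoff $0$ for Player 1, so $\mathsf{ASV}^{\mathsf{MP}}(v_0)=0<1-a/b$. ∎

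**Two followers.** Convergence fails for the leader equilibria of [9] with two followers, by the mechanism of [13]. In Example 3, add a second follower whose weights are $-w_1$, and let him also opt for $t$ just before the edge of weight $-a$. Both followers accept only if $b\lambda^{k+1}=a$. The normalised value tends to $1-a/b$ along the roots of $a/b$, and it is $0$ for all other $\lambda$.

## 4 Witnesses for discounted-sum games

In this section $\lambda$ and an initial vertex $v_0$ are fixed, and $w_1$ may be real-valued. No error bound will depend on $w_1$.

**Plausible walks.** A walk $p=p_0\dots p_\ell$ is *$y$-stable* if $f_{p_{\ge j}}(y)\ge m(p_j)$ for $0\le j\le\ell$. This property is preserved when $y$ increases. For a stable play $\rho$, the play $p\rho$ is stable exactly when $p$ is $y(\rho)$-stable.

We replace stability by a condition that can be checked vertex by vertex. Let $\psi_i(v,u)$ be the least $y$ for which some walk of length $i$ from $v$ to $u$ is $y$-stable, or $+\infty$ if there is no walk of that length. Then $\psi_0(u,u)=m(u)$ and
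$$\psi_{i+1}(v,u)=\max\Big\{m(u),\ \min_{(u',u)\in E}f_{u'u}^{-1}\big(\psi_i(v,u')\big)\Big\}.\tag{2}$$
Put $\tau(p)=\max_j\psi_{\ell-j}(p_j,p_\ell)$, so that $\tau(p)\ge m(p_\ell)$. The walk $p$ is *$y$-plausible* if $\tau(p)\le y$. Every $y$-stable walk is $y$-plausible.

**Lemma 8.** *Let $p$ be $y$-plausible. Among the $y$-plausible walks with the same length and endpoints, let $d$ maximise $f_d$. If $f_p(y')\ge f_d(y)$, then $p$ is $y'$-stable. In particular, $d$ is $y$-stable.*

*Proof.* Split $p=p'p''$ at position $j$. By plausibility, there is a $y$-stable walk $q$ with the same length and endpoints as $p''$. The walk $p'q$ is $y$-plausible, so
$$f_{p'}(f_q(y))\le f_d(y)\le f_{p'}(f_{p''}(y')).$$
Hence $f_{p''}(y')\ge f_q(y)\ge m(p_j)$. ∎

A point $z$ is *$\eta$-achievable at $u$* if some stable play $\rho$ from $u$ has $z(\rho)\ge z-(\eta,0)$. Only the leader's payoff is approximated here. The next lemma shows that a plausible cycle can be used for any duration, at a cost of a few turns.

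**Lemma 9.** *Let $c$ be a closed walk at $u$, and let $\tau=\tau(c)$.*

1. *If $y_c\ge\tau$, then $z_c$ is $12W\delta|c|$-achievable at $u$.*
2. *Let $z$ be $\eta$-achievable at $u$, and let $z'=(1-s)z_c+sz$ with $s\in[0,1]$. If $y(z),y(z')\ge\tau$, then $z'$ is $(\eta+14W\delta|c|)$-achievable at $u$.*

*Proof.* Let $\alpha=1-\lambda^{|c|}\le\delta|c|$. Consider a play $c^k\rho$, with $k\in\mathbb N\cup\{\omega\}$ and $\rho$ stable, in which the suffix after each copy of $c$ has $y\ge\tau$. We make this play stable without lowering $y$, and we lose at most $12W\alpha$ in $x$.

Take $d$ as in Lemma 8, for $c$ and $\tau$. The difference $g=f_d-f_c$ is a nonnegative constant. Let $J\ge1$ be least with $(1-\alpha)^J<1/2$. Number the copies of $c$ from $0$. Replace by $d$ the copies whose index is $0$ or $1$ modulo $J$, and also the last two copies if $k$ is finite.

No suffix that starts between two copies loses in $y$, so the copies of $d$ are stable in the new play. Each remaining copy of $c$ is followed by two replaced copies at distance at most $J-1$. The suffix that starts with it therefore has
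$$y\ \ge\ f_c(\tau)+2g(1-\alpha)^{J-1}\ \ge\ f_d(\tau).$$
By Lemma 8, this copy is stable as well. Replacing copy $i$ changes $x$ by at most $2W\alpha(1-\alpha)^i$. The total loss is at most
$$2W\alpha\Big(\frac{2}{1-(1-\alpha)^J}+2\Big)\le12W\alpha .$$

Item 1 is the case $k=\omega$. For item 2, let $\rho$ achieve $z$. Round $s$ to an adjacent number $(1-\alpha)^k$, with $k\in\mathbb N\cup\{\omega\}$, in the direction that does not lower $(1-s)y_c+s\,y(\rho)$. Then $z(c^k\rho)\ge z'-(\eta+2W\alpha,0)$. The suffix after each copy has its $y$ between $y(\rho)$ and $y(c^k\rho)$, hence at least $\tau$. The construction above applies. ∎

**Plans.** A *phase* $(c,s)$ consists of a closed walk $c$ and a *ratio* $s\in[0,1]$. It acts by $z\mapsto(1-s)z_c+sz$, so it stands for a real number of turns of $c$. An edge $e$ acts by $F_e$ and has ratio $\lambda$. Edges and phases are called *items*. The ratio of a sequence of items is the product of their ratios.

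A *plan* is a sequence $I_1I_2\dots=AB^\omega$ of items with matching endpoints, where $B$ has ratio below $1$. We abbreviate $(b,0)^\omega$ to $b^\omega$. *Junction* $j$ is the position after $I_j$, at a vertex $u_j$. Its value $z_j=(x_j,y_j)$ is given by the unique bounded solution of $z_{j-1}=I_j(z_j)$. We call $y_j$ the *promise* at junction $j$, and $x_0$ the *value* of the plan.

We have $|x_j|\le W$. We also have $y_j\le M(u_j)$, because $y_{j-1}-M(u_{j-1})$ is at most the ratio of $I_j$ times $y_j-M(u_j)$.

A plan is *legal* if $y_j\ge m(u_j)$ for all $j$, and if every phase $(c,s)$ satisfies
$$\text{exit promise}\ge\tau(c),\qquad\text{entry promise}\ge\min\{\tau(c),f_c(\tau(c))\}.\tag{3}$$
All these conditions are lower bounds on promises, and the bounds do not involve the ratios.

**Small witnesses.** A *mark* is a pair $(u,\psi_i(v,u))$ with $i\le n$ and a finite second entry. There are at most $\mu=2n^3$ marks. They include $(u,m(u))$, and $(u,\tau(c))$ for each simple cycle $c$ at $u$. Junction $j$ is *at a mark* if $(u_j,y_j)$ is a mark. Put $N=4n\mu$.

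A *block* is a sequence of items $p\,(c,s)\,q\,e$, where:

- $p$ and $q$ are walks, possibly empty;
- the *main phase* $(c,s)$ is optional;
- the *extra turn* $e$ is an optional phase $(c',\lambda^{|c'|})$ whose entry promise is smaller than its exit promise.

A *final block* has $b^\omega$ in place of $e$. All walks in a block, closed or not, have length at most $N$. A block is *simple* if $|p|,|q|<n$ and its closed walks are simple cycles.

A *witness* is a legal plan from $v_0$ made of simple blocks $S_0,\dots,S_k$, with $k\le\mu$, of one of the two forms
$$S_0S_1\cdots S_k\quad(S_k\text{ final}),\qquad\qquad S_0\cdots S_j\,(S_{j+1}\cdots S_k)^\omega .$$
We require that $S_0$ has no main phase. Every other block must start at a mark and have a main phase $(c,s)$ whose exit promise differs from $y_c$.

The *type* of a witness lists its walks, its cycles, and the triples $(i,v,u)$ that name its marks. The type determines all promises. It then determines each main ratio by
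$$s=\frac{\text{entry promise}-y_c}{\text{exit promise}-y_c}.\tag{4}$$
So there are finitely many witnesses. Let $R$ be the largest value of a witness.

**Lemma 10.** $\delta\,\mathsf{CSV}_\lambda(v_0)\le R$.

*Proof.* Let $\pi$ be a stable lasso with a simple cycle. By Lemma 1, it suffices to find a witness of value at least $x(\pi)$.

*Step 1: minimal plans.* Consider the legal plans $I_1\cdots I_k\,b^\omega$ from $v_0$ that have value at least $x(\pi)$ and whose closed walks are simple cycles. The lasso $\pi$ gives one. Call such a plan *minimal* if it minimises twice the number of edges plus the number of phases among $I_1,\dots,I_k$.

Its phases $\Phi_1,\dots,\Phi_r$ separate runs of edges $G_0,\dots,G_r$, possibly empty, which we call *gaps*. Every minimal plan has three properties.

(a) *No gap contains a cycle.* A simple cycle $c$ in a gap is stable for its exit promise. It could therefore be replaced by the legal phase $(c,\lambda^{|c|})$.

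(b) *Each $\Phi_i=(c,s)$ has $0<s<1$.* If $s=1$, we could delete it. If $s=0$, its entry promise is $y_c$, and (3) forces $y_c\ge\tau(c)$. We could then end the plan with $c^\omega$ at this point.

(c) *The exit promise of $\Phi_i$ differs from $y_c$.* Otherwise no promise depends on $s$. The value is affine in $s$, so we could move $s$ to $0$ or $1$ without loss, contradicting (b).

*Step 2: sliding.* A gap is *tight* if some legality condition holds with equality at one of its junctions, endpoints included. We make $G_0,\dots,G_{r-1}$ tight one at a time, without changing the promises in the other gaps.

Let $1\le i<r$. Vary the ratio $t$ of $\Phi_{i+1}$ and keep all later items fixed. The value $(X(t),Y(t))$ at the exit of $\Phi_i=(c,s)$ is affine in $t$. By (c), all promises in $G_i$ are nonconstant functions of $t$.

Let $y$ be the entry promise of $\Phi_i$. By (b) and (c), $y\ne y_c$. We keep $y$ fixed by setting $s=(y-y_c)/(Y(t)-y_c)$. The admissible $t$ are described by three kinds of conditions:

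- $0\le t\le1$;
- $(Y(t)-y_c)/(y-y_c)\ge1$, which says that $0<s\le1$;
- the legality conditions in $G_i$.

They form a compact interval. On this interval, the first coordinate at the entry of $\Phi_i$ is
$$x_c+(y-y_c)\,\frac{X(t)-x_c}{Y(t)-y_c}.$$
This is a linear fractional function without a pole, so it is monotone. We can therefore move $t$ to an endpoint without lowering the value. The new plan is minimal, so (b) excludes $t\in\{0,1\}$ and $s=1$. Hence $G_i$ is tight.

For $i=0$ there is no preceding phase. The value is affine in $t$, and the same argument applies.

*Step 3: cutting at marks.* A tight gap contains a junction at a mark, except in one case. This is when the next phase $(c,s)$ has entry promise $f_c(\tau)<\tau$, where $\tau=\tau(c)$. Then $y_c<\tau$ and the exit promise is at least $\tau$, so (4) gives $s\le\lambda^{|c|}$. Split the phase into $(c,\lambda^{|c|})(c,s/\lambda^{|c|})$. The new junction has promise $\tau$, so it is at a mark. Both parts are legal, and the first is an extra turn.

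Choose one such junction for each of $G_0,\dots,G_{r-1}$, and cut the plan there. This gives a plan $S_0\cdots S_r$ that has the first form of a witness, except that $r$ may exceed $\mu$.

*Step 4: repeated marks.* Suppose that $S_i$ and $S_j$, with $1\le i<j$, start at the same mark, with values $(x,y)$ and $(x',y)$. If $x\le x'$, delete $S_i\cdots S_{j-1}$. Repeat this as long as possible. If no mark is then repeated, we have a witness.

Otherwise take a repetition with $j$ least, so that $j-1\le\mu$ and $x>x'$. The sequence $B=S_i\cdots S_{j-1}$ has ratio $s<1$, since it would otherwise act as the identity. Its fixed point $z^*$ satisfies $(x,y)=(1-s)z^*+s(x',y)$. Hence $y(z^*)=y$ and $x(z^*)>x$. The plan $S_0\cdots S_{i-1}B^\omega$ has the same promises as before and no smaller value. It is a witness. ∎

**Witnesses with a short period.** Turning a witness into a play costs a few turns of a cycle per block. If the period has ratio close to $1$, these costs add up over many periods. The following lemma removes this case.

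**Lemma 11.** *Suppose that the period of a witness has ratio above $2/3$. Then there is a junction at a mark, preceded by at most $\mu+1$ complete blocks and lying between two blocks, with the following property. If its vertex is $u$ and its value is $z$, then some legal plan from $u$ consists of one final block and has initial value at least $z-(12W\delta N,0)$.*

*Proof sketch (full proof in the Appendix).* The edges of the period form a closed walk $K$. The value is a convex combination of the payoffs of $K$ and of the cycles attached to it, and two of these suffice. We use the one that is worse for the follower first, and the other forever. This needs two returns to the start of $K$. In discounted terms, a short period already pays for at least two. ∎

## 5 Computing the limit

**An algorithm for a fixed discount factor.** We keep the setting of Sect. 4 and put $\Delta=26W\delta N$. Let $\Theta(u)$ be the set of finite numbers $\psi_i(v,u)$ with $v\in V$ and $i\le N$. It contains $\tau(p)$ for every walk $p$ of length at most $N$ that ends in $u$.

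We work with compact convex sets $C\subseteq\mathbb R^2$, possibly empty, each attached to a vertex $u$. Write $C_\tau=\{z\in C: y(z)\ge\tau\}$. There are two operations, with parameters $\tau\in\Theta(u)$ and $1\le\ell\le N$. Each is available when the walks it needs exist.

- **Walk.** Choose a vertex $v$. Let $d$ maximise $f_d$ among the $\tau$-plausible walks of length $\ell$ from $v$ to $u$. Return $F_d(C_\tau)$, attached to $v$.
- **Mix.** Let $Z$ be the set of points $z_c$, for the $\tau$-plausible closed walks $c$ of length $\ell$ at $u$. Return $(\operatorname{conv}(Z\cup C_\tau))_\tau$, attached to $u$.

**Lemma 12.** *If $\eta\ge0$ and all points of $C$ are $\eta$-achievable, then all points returned by either operation are $(\eta+\Delta)$-achievable.*

*Proof.* For Walk, $d$ is $\tau$-stable by Lemma 8. For Mix, we are in the plane, so each returned point is dominated by a convex combination of two points of $Z\cup C_\tau$. If both lie in $C_\tau$, so does the combination. If exactly one does, apply Lemma 9(2). If both lie in $Z$, the one with the larger second coordinate has $y\ge\tau$. Apply Lemma 9(1) to it, and then Lemma 9(2). ∎

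A *state* is a mark $(u,y)$ with $y\le M(u)$. We compute numbers $X_r(u,y)$ for all states, starting from $X_0=-W$.

To compute $X_{r+1}(v,y)$, form all sets at $v$ that can be obtained by at most four operations, starting from an empty set or from a singleton $\{(X_r(u,y'),y')\}$ at $u$. Let $x^*$ be the largest first coordinate of a point in these sets whose second coordinate is at least $y$. Round $x^*-4\Delta$ down to a multiple of $\delta$. Then $X_{r+1}(v,y)$ is the maximum of this number and $X_r(v,y)$.

The play $\rho_u$ achieves $(-W,y)$. By Lemma 12 and induction, every point $(X_r(u,y),y)$ is $0$-achievable at $u$. In particular, $|X_r|\le W$.

**Lemma 13.** *Let a block of a legal plan start at $v$ with value $(x,y)$, and let $(v,\bar y)$ be a state with $\bar y\le y$.*

1. *If the block is final, then $X_{r+1}(v,\bar y)\ge x-5\Delta$.*
2. *Suppose that it has ratio $\theta$ and ends at a state $(u,y')$ with value $(x',y')$. If $X_r(u,y')\ge x'-\eta$, then $X_{r+1}(v,\bar y)\ge x-\theta\eta-5\Delta$.*

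*Proof.* In case 2, recompute the values along the block from the end point $(X_r(u,y'),y')$. The promises are unchanged, and the first coordinate at the start is at least $x-\theta\eta$. We begin with the singleton containing this end point. In case 1 we begin with $z_b$, which Mix produces from the empty set with $\tau=\tau(b)$.

We read the block backwards and maintain a point $\tilde z$ of the current set. Its second coordinate will be at least the current promise. Each part of the block will lose at most $2W\delta N$ in the first coordinate.

For an extra turn, keep $\tilde z$. This is allowed because the entry promise is below the exit promise.

A walk $q$ is stable for its exit promise, so $\tau(q)\le y(\tilde z)$. Apply Walk with $\tau(q)$ and $|q|$, and take $F_d(\tilde z)$. Here $f_d\ge f_q$.

For a main phase $(c,s)$, apply Mix with $\tau=\tau(c)$ and $|c|$. By (3), we have $y(\tilde z)\ge\tau$. Take $(1-s)z_c+s\tilde z$ if its second coordinate is at least $\tau$. Otherwise (3) shows that this coordinate is at least $f_c(\tau)$. In that case replace $s$ by $\min\{1,s/\lambda^{|c|}\}$. This raises the second coordinate to at least $\tau$ and changes $s$ by at most $\delta|c|$.

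We have used at most four operations. The total loss, including rounding, is at most $8W\delta N+4\Delta+\delta\le5\Delta$. ∎

Let $T\ge1$ be least with $(2/3)^T\le\delta$. The algorithm performs $(\mu+2)(T+1)$ rounds and outputs the last entry $X$ for the state $(v_0,m(v_0))$.

**Proposition 14.** *With $\kappa=10^4n^7W$, we have*
$$R-\kappa\delta\ \le\ X\ \le\ \delta\,\mathsf{CSV}_\lambda(v_0)\ \le\ R .$$
*If $\lambda$ and $w_1$ are rational and $m$ is given, then $X$ is computable in polynomial time.*

*Proof.* The last two inequalities follow from achievability and from Lemmas 1 and 10. For the first, apply Lemma 13 backwards along a witness of value $R$. Its marks are states, since promises are at most $M$. There are three cases.

- If the witness ends with a final block, the loss is at most $5\Delta(\mu+1)$.
- If its period has ratio above $2/3$, start from the final block of Lemma 11. The loss is at most $5\Delta(\mu+2)+12W\delta N$.
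- If its period has ratio at most $2/3$, start after $T$ periods with $\eta=2W$. The losses of successive periods decrease geometrically, so the total is at most $5\Delta(3\mu+1)+2W\delta$.

Each of these bounds is at most $5\Delta(3\mu+2)\le\kappa\delta$.

We turn to the running time. The numbers $\psi_i$ come from (2), and $M$ comes from a linear program. The $\tau$-plausible walks of a given length between two given vertices are the source-to-sink paths of a layered acyclic graph, with nodes $(v,i)$ such that $\psi_i(v,u)\le\tau$. So $d$ is found by dynamic programming, and $\operatorname{conv}Z$ is a linear image of the unit-flow polytope of that graph.

The convex hull of two polytopes has an extended linear description whose size is linear in the sizes of theirs [3]. Each round therefore solves polynomially many linear programs of polynomial size. Rounding keeps the numbers $X_r$ short, and $T=O(1+\log(1/\delta))$. ∎

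**Dependence on the discount factor.** Let $R(\delta,\varepsilon)$ be the number $R$ for the follower weights $w_1-\varepsilon w_0$. Unlike the Stackelberg values, it is piecewise rational.

**Lemma 15.** *There is a polynomial bound $h$ in $\|\mathcal A\|$, and a finite set $\mathcal P\subseteq\mathbb Z[\delta,\varepsilon]$, with two properties.*

1. *Each member of $\mathcal P$ has degree at most $h$, and the absolute values of its coefficients sum to at most $2^h$.*
2. *On every set of parameters on which each member of $\mathcal P$ has constant sign in $\{-,0,+\}$, the function $R$ is a quotient of two members of $\mathcal P$.*

*Proof.* Consider arithmetic formulas in $\delta$, $\varepsilon$ and the weights, of size at most a suitable fixed polynomial in $n$. Each evaluates to a quotient of polynomials that satisfy item 1. Let $\mathcal P$ consist of these numerators and denominators. On a set of constant signs, the comparisons below then have constant outcomes.

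Each $m(v)$ is a max–min of payoffs of simple lassos, so it is given there by one formula. For $i\le n$, each $\psi_i(v,u)$ is a min–max of numbers $f_q^{-1}(m(v'))$ with $|q|\le n$. So these numbers, and $\tau(c)$ for simple $c$, are also given by fixed formulas.

Now fix a type. Its promises, its ratios (4) and its value are given by formulas of polynomial size. For the value, we compose polynomially many affine maps and take at most one fixed point. The type describes a witness exactly when the denominators in (4) are nonzero, the ratios lie in $[0,1]$, the period has ratio below $1$, and the conditions on legality and extra turns hold. All these conditions are comparisons of such formulas, and so is the choice of a best type. ∎

*Proof of Theorem 4.* We treat $\mathsf{ASV}$. Consider the region
$$\Omega=\{(\delta,\varepsilon):\ 0<\delta\le2^{-h-1},\ 0<\varepsilon\le\delta^{h+1}\}.$$
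In a nonzero $P\in\mathcal P$, choose the term $C\delta^i\varepsilon^j$ for which $(j,i)$ is lexicographically least. On $\Omega$, every other monomial of $P$ is at most $\delta\cdot\delta^i\varepsilon^j$. Hence $P=C\delta^i\varepsilon^j(1+e)$ with $|e|\le2^h\delta\le1/2$.

All signs are thus constant on $\Omega$. By Lemma 15, either $R=0$ on $\Omega$, in which case we put $L=0$, or
$$R=\frac{C}{C'}\,\delta^i\varepsilon^j\,\frac{1+e}{1+e'},\qquad |i|\le h,\quad 1\le|C|,|C'|\le2^h,\quad |e|,|e'|\le 2^h\delta .$$
Since $|R|\le W$, we have $(j,i)\ge(0,0)$ lexicographically. Put $L=C/C'$ if $i=j=0$. Otherwise put $L=0$, and note that $\delta^i\varepsilon^j\le\delta$. In all cases,
$$|R(\delta,\varepsilon)-L|\le2^{2h+2}\delta\qquad\text{on }\Omega .$$

By Proposition 14, both $\delta\,\mathsf{CSV}^\varepsilon_\lambda(v_0)$ and the output $X$ lie within $(\kappa+2^{2h+2})\delta$ of $L$. Letting $\varepsilon\to0$ and using Lemma 2, we obtain
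$$|\delta\,\mathsf{ASV}_\lambda(v_0)-L|\le(\kappa+2^{2h+2})\,\delta\qquad\text{for }\delta\le2^{-h-1}.$$
For larger $\delta$, the left side is at most $2W\le2^{h+2}W\delta$. This proves the estimate.

To compute $L$, choose $\delta$ of polynomial size with $(\kappa+2^{2h+2})\delta<2^{-2h-1}$, and let $\varepsilon=\delta^{h+1}$. Solve the zero-sum game with weights $w_1-\varepsilon w_0$, and compute $X$. Then $L$ is the only fraction with denominator at most $2^h$ at distance less than $2^{-2h-1}$ from $X$. Continued fractions recover it in polynomial time.

For $\mathsf{CSV}$, set $\varepsilon=0$ and use the same argument in the single variable $\delta$. ∎

*Proof of Theorem 5.* For $\mathsf{CSV}$, return $X/\delta$ and apply Proposition 14.

For $\mathsf{ASV}$, substitute the given rational $\delta$ in $\mathcal P$ and clear denominators. We get integer polynomials in $\varepsilon$ whose absolute coefficients sum to at most $2^{h'}$, with $h'$ polynomial in the input size. The one-variable form of the preceding argument gives a number $R^+$ such that
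$$|R(\delta,\varepsilon)-R^+|\le2^{2h'+2}\varepsilon\qquad\text{for }0<\varepsilon\le2^{-h'-1}.$$
By Lemma 2 and Proposition 14, we have $R^+-\kappa\delta\le\delta\,\mathsf{ASV}_\lambda(v_0)\le R^+$. Run the algorithm on the weights $w_1-\varepsilon w_0$ with $\varepsilon=2^{-2h'-2}\delta$. Then $X/\delta$ is within $\kappa+1$ of $\mathsf{ASV}_\lambda(v_0)$. ∎

## Appendix

### Proof of Lemma 11

Let $B$ be the period and $s>2/3$ its ratio. The edges of $B$ form a closed walk $K$ with $|K|\le2n\mu=N/2$. Put $\alpha=1-\lambda^{|K|}\le1-s<1/3$. If $K$ is empty, then $\alpha=0$, and all references to $z_K$ below are omitted.

**Transporting the values.** Number the junctions of the first copy of $B$ from $0$ to $r$, so that $z_r=z_0$. Let $K_i$ be the prefix of $K$ traversed before junction $i$, and put $\hat z_i=F_{K_i}(z_i)$.

An edge does not change $\hat z$. A phase $(c,s')$ that ends at junction $i$ gives $\hat z_{i-1}=(1-s')\zeta+s'\hat z_i$, where $\zeta=F_{K_i}(z_c)$. We call $\zeta$ the *centre* of the phase. Finally, $\hat z_r=\alpha z_K+(1-\alpha)\hat z_0$. We regard $z_K$ as one more centre, belonging to the closed walk $K$ placed at junction $0$.

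Let $y^*=\max_i y(\hat z_i)$. This maximum is attained at a junction $g$ between two blocks. Indeed, every junction is linked by edges alone to a block boundary or to the entry of an extra turn, and the promise increases across an extra turn. Junction $g$ is at a mark and is preceded by at most $\mu+1$ blocks.

Going once around $B$ from $g$ and solving for $\hat z_g$ expresses $\hat z_g$ as a convex combination of the centres. The weight of $z_K$ is at least $\alpha s/(1-s)\ge2\alpha$.

**Choosing two centres.** If $y_K<y^*$, put $z^\circ=(\hat z_g-2\alpha z_K)/(1-2\alpha)$. Otherwise put $z^\circ=\hat z_g$. In both cases $z^\circ$ lies in the convex hull of the centres, we have $x(z^\circ)\ge x(\hat z_g)-4\alpha W$, and
$$(1-\gamma)\,y(z^\circ)+\gamma\,y_K\ge y^*\qquad\text{for all }\gamma\in[0,2\alpha].\tag{5}$$
In the plane, $z^\circ$ is dominated by a point $z^\bullet=(1-t)\zeta+t\zeta'$, where $t\in[0,1]$ and $\zeta,\zeta'$ are centres with $y(\zeta)\le y(\zeta')$. Let $c$ and $b$ be their closed walks. Inequality (5) also holds with $z^\bullet$ or $\zeta'$ in place of $z^\circ$.

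**The final block.** From the position of $g$, follow $K$ to its end, and then from its start to the position of $c$. Perform the phase $(c,t')$, where $t'=t/(1-\alpha+\alpha t)$. Follow $K$ to its end again, then from its start to the position of $b$, and finish with $b^\omega$. Both connecting walks have length at most $2|K|\le N$.

Transport each new value to the start of the lap of $K$ in which it occurs. The results are as follows.

| position | transported value |
|---|---|
| last lap | $\zeta'$ |
| middle lap, after the phase | $(1-\alpha)\zeta'+\alpha z_K$ |
| middle lap, before the phase | $(1-t'\alpha)z^\bullet+t'\alpha z_K$ |
| first lap | $(1-\gamma)z^\bullet+\gamma z_K$, with $\gamma=\alpha+(1-\alpha)t'\alpha\le2\alpha$ |

By (5), all four have second coordinate at least $y^*$. So each new promise is at least every promise of $B$ at the same position on $K$. This gives the conditions involving $m$. It also gives (3) for $c$ and $b$ whenever they come from phases of $B$.

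The same comparison shows that $K$ is $y$-stable whenever $f_K(y)\ge y^*$. Hence $f_K(\tau(K))\le y^*$. Two cases remain.

- If $b$ is the added walk $K$, then $f_K(y_K)=y_K\ge y^*$, so $y_K\ge\tau(K)$.
- If $c$ is the added walk $K$, its entry promise is at least $y^*\ge f_K(\tau(K))$. Its exit promise is $y=f_K(y(\zeta'))$. Since $1-(1-\alpha)^2\le2\alpha$, inequality (5) gives $f_K(y)\ge y^*$, so $y\ge\tau(K)$.

The block is therefore legal.

Its transported initial value is at least $\hat z_g-(8\alpha W,0)$. Undoing the transport divides the loss by $\lambda^{|K_g|}\ge2/3$. The initial value is thus at least $z_g-(12\alpha W,0)$, and $\alpha\le\delta N$. ∎
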